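# The optimal power of the finite-sample penalty of the nearest neighbor rule for smooth class probabilities on the cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Sebban bound the risk of the nearest neighbor rule by the Cover–Hart value plus a penalty that vanishes on hard problems. We determine the largest power to which this penalty can be raised in expectation. The setting is an i.i.d. sample from $[0,1]^d$, $d\ge2$, class probabilities of Hölder smoothness $\alpha$, and a Bayes risk bounded away from zero and not too close to chance level. The power is $1$ for $\alpha\le1$ and larger for $\alpha>1$, and their covariance hypothesis is not needed. Over arbitrary marginals the gain stops at $\alpha=d/(d-1)$. From there on, for a fixed Bayes risk, the worst expected excess over the Cover–Hart value has exact order $n^{-1/(d-1/2)}$. We also find the optimal power for densities bounded in $L^q$, or bounded above and below, when these bounds are loose enough.

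*Keywords:* Nearest neighbor; Risk bounds; Finite sample; Lower bounds

## 1. Introduction

The nearest neighbor (NN) rule labels an observation by copying the class of the closest point in a reference sample $S$. For $c$ classes and Bayes risk $P_*$, Cover and Hart (1967) proved that its limiting risk is at most
$$P_{\rm CH}=2P_*-\frac{c}{c-1}P_*^2 .$$
Read backwards, this bounds $P_*$ from below. To use it with $n$ reference points, one must know how far the finite-sample risk $P_S$ can exceed $P_{\rm CH}$.

One line of work bounds the distance between the expected risk and its limit. For Lipschitz class probabilities on $[0,1]^d$, estimates of the NN distance give order $n^{-1/d}$ for every marginal distribution (Kulkarni and Posner, 1995; Biau and Devroye, 2015). Smooth densities give order $n^{-2/d}$ (Cover, 1968; Psaltis et al., 1994). Viel et al. (2025) and Azadkia et al. (2025) obtain the latter order for closely related NN statistics, assuming a Lipschitz density bounded away from zero.

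A second line compares $P_S$ directly with $P_{\rm CH}$ and assumes no regularity of the marginal. Drakopoulos (1995) did so under Hölder continuity. Nock and Sebban (2001), whose theorem is our starting point, obtained a penalty with two factors. One is the variation of the Bayes class probability between a point and its neighbor. The other is
$$g=1-\frac{c}{c-1}P_*,$$
which vanishes at chance level. For $c\ge3$ they need a hypothesis on the covariance of the other classes. With smoothness $\alpha$ on the cube, their penalty has order at least $g\delta$, where $\delta=n^{-\min(\alpha,1)/d}$.

We show that the optimal expected penalty for i.i.d. samples has order $(g\delta)^\theta$, provided $d\ge2$ and $g$ is not too close to $0$ or $1$. For $\alpha\le1$ we find $\theta=1$, so their penalty has the right power. For $\alpha>1$ it does not, and the answer depends on the marginals allowed. In the last two rows below, the bounds on the density must be loose enough.

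| Marginal | Optimal power $\theta$ for $\alpha>1$ | No further gain beyond |
|---|---|---|
| Arbitrary | $\min\{\frac{2\alpha}{\alpha+1},\frac{2d}{2d-1}\}$ | $\alpha=\frac d{d-1}$ |
| Density bounded above | $\min\{\frac{2\alpha}{\alpha+1},\frac32\}$ | $\alpha=3$ |
| Density bounded above and below | $\frac{2\alpha}{\alpha+1}$ | no limit |

The gain does not come from faster convergence to the limiting risk, which can still be as slow as $n^{-1/d}$. It comes from the variance of the local Bayes error, which Nock and Sebban discard at the end of their proof. A large variance pays for the penalty. A small variance confines most of the mass near a level set of the class probabilities. Where the gradient is large, this region is thin, so it either carries little mass or is densely sampled. After proving the resulting bounds, we give two families of examples that attain them.

## 2. Definitions and related theorems

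Let $\mathbf X=[0,1]^d$, $d\ge2$, with the Euclidean distance, and let $c\ge2$. A *problem* consists of a probability measure $\mu$ on $\mathbf X$ and class probabilities $a(x)=(a_1(x),\dots,a_c(x))$ defined on all of $\mathbf X$. Let $m_x$ be a class maximizing $a_i(x)$. Then
$$P_*=1-\int a_{m_x}(x)\,d\mu,\qquad P_{\rm CH}=\frac{c-1}{c}(1-g^2).$$

For $\alpha>0$, put $k=\lceil\alpha\rceil-1$. We call $a$ *$(\alpha,K)$-smooth* if the partial derivatives of its components of orders $1,\dots,k$ are bounded by $K$, and those of order $k$ are Hölder continuous with exponent $\alpha-k$ and constant $K$. For $\alpha\le1$ this is ordinary Hölder continuity.

Write $x'$ for the NN of $x$ in $S$, with ties broken without looking at labels. Put $R(x)=|x-x'|$ and $b(x)=a(x')$. As in Nock and Sebban (2001), the risk is averaged over the labels of the reference points:
$$P_S=\int(1-a\cdot b)\,d\mu .$$
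The query $X$ has law $\mu$ and is independent of $S$. The symbol $E$ averages over $X$, and also over $S$ when $S$ is random.

Let $a_{\setminus m_x}$ and $b_{\setminus m_x}$ be the vectors with coordinate $m_x$ deleted. The covariance hypothesis is
$$\int{\rm Cov}\big(a_{\setminus m_x}(x),b_{\setminus m_x}(x)\big)\,d\mu\ge0,\tag{H*}$$
where the covariance is taken across the $c-1$ coordinates.

**Theorem 1** (Nock and Sebban, 2001). *If $|a_i(x)-b_i(x)|\le\delta_i(x)$ for all $i,x$ and* (H\*) *holds, then*
$$P_S\le P_{\rm CH}+g\sup_{x\in\mathbf X}\delta_{m_x}(x).$$

Throughout, we put
$$h=n^{-1/d},\qquad \delta=h^{\min(\alpha,1)}.$$
Smoothness lets us take $\delta_i$ proportional to $R^{\min(\alpha,1)}$. Any $n$ points leave some point of the cube at a distance of order at least $h$. This gives the penalty of order at least $g\delta$ mentioned above.

We need two standard facts about sampling (see Biau and Devroye, 2015). The dyadic cubes of a given side are understood to partition $\mathbf X$.

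**Lemma 2.** *If $S$ consists of $n$ independent points of law $\mu$, then for every dyadic cube $Q$,*
$$\mu(Q)\Pr(S\cap Q=\emptyset)\le\frac1n,\qquad ER^d\le\frac{(2\sqrt d)^d}{n}.\tag{1}$$

**Proof.** The first inequality is $u(1-u)^n\le1/n$. For the second, consider the sample together with $X$, and let $R_i$ be the distance from the $i$th of these $n+1$ points to the closest other one. The open balls of radii $R_i/2$ around the points are disjoint and lie in a ball of radius $\sqrt d$. Hence $\sum_iR_i^d\le(2\sqrt d)^d$, and exchangeability concludes. □

We consider the following classes of marginals.

- $\mathcal M_1$ contains all probability measures on $\mathbf X$.
- For $1<q\le\infty$, $\mathcal M_q$ contains those with a density $p$ such that $\|p\|_q\le L$.
- $\mathcal M_+$ contains those with a density such that $1/L\le p\le L$.

The *optimal penalty* $\Pi(\mathcal M,n,g)$ is the supremum of $EP_S-P_{\rm CH}$ for an i.i.d. sample of size $n$. The supremum runs over all $(\alpha,K)$-smooth problems with $\mu\in\mathcal M$ and the given value of $g$.

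Constants $C$, and those implicit in $\asymp$, depend only on the parameters fixed in the next theorem. They never depend on $n$, $g$ or the problem.

## 3. Optimal results

**Theorem 3.** *Fix $d,c\ge2$, $\alpha,K>0$, $1\le q\le\infty$, $0<g_0<1$ and $L\ge L_0(d)$, where $L_0(d)$ is a sufficiently large constant. Put*
$$\theta_+=\max\Big\{1,\frac{2\alpha}{\alpha+1}\Big\},\qquad
\theta_q=\min\Big\{\theta_+,\ \frac{3-1/q}{2-1/(qd)}\Big\}.$$
*For all large $n$ and all $g$ with $\delta\log n\le g\le g_0$,*
$$C^{-1}(g\delta)^{\theta_q}\le\Pi(\mathcal M_q,n,g)\le C\Big((g\delta)^{\theta_q}+\frac1n\Big),$$
$$\Pi(\mathcal M_+,n,g)\asymp(g\delta)^{\theta_+}.$$
*The lower bounds are attained by problems that satisfy* (H\*) *for every $S$.*

Since $1\le\theta_q\le3/2$ and $g\ge\delta\ge h$, the term $1/n$ can be dropped when $d\ge3$. For $d=2$ it can be dropped when $g\ge n^{-1/6}$. In particular, we obtain the following.

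**Corollary 4.** *Fix $P_*\in(0,1-1/c)$ in the setting of Theorem 3. Over all marginals, the optimal penalty has order $n^{-1/(d-1/2)}$ for every $\alpha\ge d/(d-1)$. Over densities bounded by $L$, it has order $n^{-3/(2d)}$ for every $\alpha\ge3$.*

The rest of this section proves Theorem 3. We write $\beta=1/q$.

### 3.1. The upper bounds

Let $v_i$ be the probability vector with $i$th coordinate $(1-g)/c+g$ and all other coordinates $(1-g)/c$. For any probability vector $y$,
$$v_i\cdot y=(1-g)/c+gy_i.\tag{2}$$
All the $v_i$ have squared norm $1-P_{\rm CH}$, so $v_{m_x}$ is the closest of them to $a(x)$. Define
$$\rho(x)=|a(x)-v_{m_x}|=\min_i|a(x)-v_i|,\qquad \Delta(x)=|a(x)-b(x)|.$$
The next lemma rearranges the computation of Nock and Sebban so as to keep the variance term.

**Lemma 5.** *For every $S$,*
$$P_S-P_{\rm CH}\le\int F\,d\mu,\qquad F=g\Delta+\tfrac12\Delta^2-\tfrac12\rho^2.$$

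**Proof.** By (2), $\int v_{m_x}\cdot a\,d\mu=1-P_{\rm CH}$. Hence $\int\rho^2d\mu=\int|a|^2d\mu-(1-P_{\rm CH})$, and
$$P_S-P_{\rm CH}=\int\big[a\cdot(a-b)-\rho^2\big]d\mu .$$
By (2) again,
$$a\cdot(a-b)=g(a_{m_x}-b_{m_x})+(a-v_{m_x})\cdot(a-b)\le g\Delta+\rho\Delta.$$
Finally, $\rho\Delta\le(\rho^2+\Delta^2)/2$. □

For $\alpha>1$, put $\alpha'=\alpha/(\alpha-1)$ and $U(x)=\max_{i,j}|\partial_ja_i(x)|$. For $\kappa\in2^{\mathbb Z}$ and $t>0$, define
$$A(\kappa,t)=\{x:\ \kappa/2<U(x)\le3\kappa,\ \rho(x)\le t\},\qquad
\omega(\kappa,t)=\min\{1,t\kappa^{-\alpha'}\}.$$
We now show that these sets are thin. The first step of the proof is an elementary form of a known estimate on roots of smooth functions (Colombini et al., 1983; Ghisi and Gobbino, 2013).

**Lemma 6.** *Let $a$ be $(\alpha,K)$-smooth with $\alpha>1$, and let $\mu\in\mathcal M_q$. There are weights $W_\kappa\ge0$ with $\sum_\kappa W_\kappa\le C$ such that, for all $\kappa$ and $t$,*
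$${\rm vol}\,A(\kappa,t)\le W_\kappa\,\omega(\kappa,t),\qquad
\mu(A(\kappa,t))\le W_\kappa\,\omega(\kappa,t)^{1-\beta}.$$

**Proof.** Let $u:[0,1]\to\mathbb R$ be the restriction of some $a_i$ to a line parallel to an axis. For each component $I$ of $\{u'\ne0\}$, put $M_I=\sup_I|u'|$. We claim that
$$\sum_I M_I^{1/(\alpha-1)}\le C.\tag{3}$$

It suffices to treat finitely many components $I_1<\dots<I_J$. Since $M_I\le K$, we may assume $J>k$. Choose a zero $z_j$ of $u'$ between $I_j$ and $I_{j+1}$. Set $z_j=0$ for $j\le0$ and $z_j=1$ for $j\ge J$.

The interval $[z_{j-k},z_{j+k}]$ contains $I_j$ and at least $k$ distinct zeros of $u'$. By Rolle's theorem, each of $u',\dots,u^{(k)}$ vanishes somewhere in it. The Hölder bound on $u^{(k)}$ and repeated integration give
$$M_{I_j}\le K(z_{j+k}-z_{j-k})^{\alpha-1}.$$
The lengths $z_{j+k}-z_{j-k}$ sum to at most $2k$, which proves (3).

Let $N_\kappa$ count the components with $M_I>\kappa/2$. By (3), $\sum_\kappa\kappa^{1/(\alpha-1)}N_\kappa\le C$. Where $\rho\le t$, the function $u$ is within $t$ of one of two fixed values. As $u$ is monotone on each component, the part of the line where $|u'|>\kappa/2$ and $\rho\le t$ has length at most $8tN_\kappa/\kappa$.

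Integrate over lines, and sum over classes and directions. For any positive numbers $t_\kappa$ we obtain
$$\sum_\kappa \kappa^{\alpha'}t_\kappa^{-1}\,{\rm vol}\,A(\kappa,t_\kappa)\le C.$$
Also, each point lies in at most three of the sets $A(\kappa,\infty)$. Thus the weights
$$V_\kappa={\rm vol}\,A(\kappa,\infty)+\sup_{t>0}\kappa^{\alpha'}t^{-1}{\rm vol}\,A(\kappa,t)$$
have bounded sum and satisfy the first inequality.

For $q=1$, take $W_\kappa=V_\kappa+\mu(A(\kappa,\infty))$. For $q=\infty$, take $W_\kappa=LV_\kappa$. Otherwise take $W_\kappa=V_\kappa+\int_{A(\kappa,\infty)}p^q$ and apply Hölder's inequality. □

The next bound uses nothing about $S$ except (1). It therefore also applies to a fixed reference sample, with any number $n$ for which (1) holds.

**Proposition 7.** *Let $a$ be $(\alpha,K)$-smooth and $\mu\in\mathcal M_q$. Let $S$, fixed or random, satisfy* (1) *for some $n\ge3$. If $g\ge\delta\log n$, then*
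$$EP_S\le P_{\rm CH}+C\big((g\delta)^{\theta_q}+1/n\big).$$
*For $\alpha\le1$ the term $1/n$ is not needed.*

**Proof.** By (1), Jensen's inequality and $R\le\sqrt d$,
$$ER^s\le Ch^{\min(s,d)}\qquad(0<s\le4).\tag{4}$$
If $\alpha\le1$, then $\Delta\le CR^\alpha$, and Lemma 5 gives the bound $C(g\delta+\delta^2)\le Cg\delta$.

Now let $\alpha>1$, so that $\delta=h$. Write $\theta=\theta_q$ and $\gamma=\min(\alpha,2)$. There is a constant $C_0$ with $|U(x)-U(y)|\le C_0|x-y|^{\gamma-1}$.

*Step 1: small gradients.* On the event $U(X)\le2C_0R^{\gamma-1}$ we have $\Delta\le CR^\gamma$. By (4), this event contributes at most $C(gh^\gamma+h^{2\gamma}+1/n)$ to $EF$. We have $2\theta-2\le\min(1,\alpha-1)=\gamma-1$ and $gh\ge h^2$. Hence $h^{2\gamma}\le gh^\gamma\le(gh)^\theta$, as required.

*Step 2: splitting the remaining event.* Suppose that $U(X)>2C_0R^{\gamma-1}$ and $F(X)>0$. Then $R>0$. Choose powers of two $\kappa\le K$ and $r<1$ with
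$$\kappa<U(X)\le2\kappa,\qquad \sqrt d\,r<R\le2\sqrt d\,r,$$
and define $t>0$ by $t^2=\kappa r\max(g,\kappa r)$.

Within distance $R$ of $X$ we have $\kappa/2<U\le3\kappa$, so $a$ varies there by at most $C\kappa r$. It follows that $F(X)\le Ct^2$. Since $F(X)>0$, it also follows that $\rho(X)\le Ct$.

The dyadic cube of side $r$ containing $X$ therefore lies in $A(\kappa,Ct)$. It contains no point of $S$, because its diameter is less than $R$. At most $r^{-d}{\rm vol}\,A(\kappa,Ct)$ dyadic cubes of side $r$ lie in that set. By (1), the pair $(\kappa,r)$ occurs with probability at most
$$\min\big\{\mu(A(\kappa,Ct)),\ (h/r)^d\,{\rm vol}\,A(\kappa,Ct)\big\}.$$
By Lemma 6, the remaining contribution to $EF$ is at most $C\sum_\kappa W_\kappa\sum_rT(r)$, where
$$T(r)=\min\{t^2\omega^{1-\beta},\ t^2\omega\,(h/r)^d\},\qquad\omega=\omega(\kappa,t).$$
It suffices to bound $\sum_rT(r)$ uniformly in $\kappa\le K$.

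*Step 3: scales with $\kappa r\le g$.* Here $t^2=g\kappa r$. When $r$ doubles, the first entry of the minimum is multiplied by at least $2$, and the second by at most $2^{3/2-d}<1$. The sum over these scales is thus at most a constant times its largest term.

Bound the minimum by the geometric mean with weights $1-\theta/d$ and $\theta/d$. Since $h/r=gh\kappa/t^2$,
$$T(r)\le(gh)^\theta\,\kappa^\theta\,t^{2-2\theta}\,\omega^{\,1-\beta+\beta\theta/d}.$$
The two constraints defining $\theta$ now enter:
$$\theta\le\frac{3-\beta}{2-\beta/d}\iff1-\beta+\frac{\beta\theta}{d}\ge2\theta-2,$$
$$\theta\le\frac{2\alpha}{\alpha+1}\iff\alpha'(2\theta-2)\le\theta .$$
By the first, the power of $\omega$ is at most $(t\kappa^{-\alpha'})^{2\theta-2}$, so $t$ cancels. By the second, the remaining power of $\kappa$ is nonnegative. Hence $T(r)\le C(gh)^\theta$.

*Step 4: scales with $\kappa r>g$.* Here $t=\kappa r$ runs through at most $C\log n$ powers of two in $(g,K]$. Put $\lambda=\min(1,d/\alpha')$. Using $\omega\le(t\kappa^{-\alpha'})^\lambda$, we get
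$$T(r)\le Ch^d\,t^{2+\lambda-d}.$$

- If $d=2$, the sum is at most $Ch^2=C/n$.
- If $d\ge3$ and $\lambda=1$, each term is at most $Ch^3$. The sum is at most $Ch^3\log n\le C(gh)^{3/2}\le C(gh)^\theta$.
- If $d\ge3$ and $\lambda<1$, the exponent of $t$ is $2-d/\alpha<0$. Since $hg^{-1/\alpha}\le1$, the sum is at most
$$Cg^2(hg^{-1/\alpha})^d\le Cg^2(hg^{-1/\alpha})^{\frac{2\alpha}{\alpha+1}}=C(gh)^{\frac{2\alpha}{\alpha+1}}\le C(gh)^\theta.$$

Lemma 5 now gives the result. □

When the density is also bounded below, a small variance forces a small gradient on average over the whole cube. The argument is an interpolation inequality of Landau–Kolmogorov type, modified to allow the Bayes class to change.

**Proposition 8.** *If $n\ge3$ and $g\ge\delta\log n$, then $\Pi(\mathcal M_+,n,g)\le C(g\delta)^{\theta_+}$.*

**Proof.** Proposition 7 covers $\alpha\le1$, so let $\alpha>1$. Put $\sigma^2=\int\rho^2d\mu\le2$ and take $0<\ell\le1/(2ck)$.

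Given $x$ and a coordinate direction $e_j$, choose a sign so that the points $y_i=x\pm i\ell e_j$, $0\le i\le ck$, lie in $\mathbf X$. Some $k+1$ of them have the same Bayes class $m$. Let $G$ be the Taylor polynomial of degree $k$ at $0$ of $s\mapsto a(x\pm s\ell e_j)-v_m$. At these $k+1$ indices, $|G(i)|\le\rho(y_i)+C\ell^\alpha$. Lagrange interpolation gives
$$\ell\,|\partial_ja(x)|=|G'(0)|\le C\sum_{i=0}^{ck}\rho(y_i)+C\ell^\alpha .$$
Since $p\ge1/L$, we get $\|U\|_{L^2(dx)}\le C(\sigma/\ell+\ell^{\alpha-1})$. Take $\ell=(\sigma/2)^{1/\alpha}/(2ck)$, or let $\ell\to0$ if $\sigma=0$. Then $\|U\|_{L^2(dx)}\le C\sigma^{1-1/\alpha}$.

Writing $B(x,s)$ for the ball of radius $s$ around $x$, the pair $(X,X')$ has density
$$np(x)p(y)\big(1-\mu(B(x,|y-x|))\big)^{n-1}\le Cn\,e^{-n|y-x|^d/C}.$$
By convexity of the cube, $\int|a(x+z)-a(x)|^2dx\le C|z|^2\|U\|_{L^2(dx)}^2$, where we integrate over $x$ with $x,x+z\in\mathbf X$. Hence $E\Delta^2\le Ch^2\sigma^{2-2/\alpha}$. Lemma 5 and Young's inequality give
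$$EP_S-P_{\rm CH}\le Cgh\,\sigma^{1-1/\alpha}+Ch^2\sigma^{2-2/\alpha}-\tfrac12\sigma^2
\le C(gh)^{\theta_+}+Ch^{2\alpha}.$$
Finally, $h^{2\alpha}\le(gh)^{\theta_+}$ because $\theta_+\le\alpha$ and $g\ge h$. □

### 3.2. A marginal that pulls neighbors in one direction

The lower bounds need neighbors at which the Bayes class is, on average, less probable than at the query.

Let $1/r$ be an integer and let $w\le1$ be a positive multiple of $r$. Divide $\Omega=[0,w]\times[0,1]^{d-1}$ into cubic cells of side $r$. In a cell with center $z$, place two balls of radius $\zeta r$ centered at $z\pm re_1/8$. Call one of them *light* and the other *heavy*.

We say that $\mu$ is *unbalanced on $\Omega$* if every cell has mass between $\Lambda/n$ and $2\Lambda/n$, divided as follows:

- the light ball has mass $1/n$;
- the part outside the two balls has mass $\zeta/n$;
- the heavy ball has the rest.

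The mass is uniform on each of the three parts.

**Lemma 9.** *There are constants $\Lambda\ge3$, $0<\zeta\le1/100$ and $0<\tau\le1$, depending only on $d$, with the following property. Let $\mu$ be unbalanced on $\Omega$, let $S$ be an i.i.d. sample of size $n$, and let $\psi$ be $1$-Lipschitz on $\mathbf X$. For a cell $Q$, let $D_Q$ be the value of $\psi$ at the light center minus its value at the heavy center. If the average of $D_Q$ over the cells is at least $r/20$, then*
$$E\big[(\psi(X)-\psi(X'))\mathbf 1_\Omega(X)\big]\ge2\tau r\,\mu(\Omega).$$

**Proof.** For $1\le j\le1/r$, every cell belongs to a run of $j$ consecutive cells in direction $e_2$. The run has mass at least $j/n$ and diameter at most $jr\sqrt d$. Since also $R\le\sqrt d$, we get $\Pr(R(x)>jr\sqrt d)\le e^{-j}$ for all $x\in\Omega$ and all integers $j\ge1$. Thus $ER(x)^2\le C_dr^2$, where $C_d$ denotes a constant depending only on $d$.

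Condition on $X\in Q$. Call the outcome *regular* if $X$ lies in one of the two balls, the heavy ball contains a sample point, and no sample point of $Q$ lies outside the balls. Irregular outcomes have probability at most $2\zeta+e^{2-\Lambda}$.

In a regular outcome, $X'$ lies in the same ball as $X$, unless $X$ is in the light ball and that ball is empty. In that case $X'$ lies in the heavy ball, since $r/4+2\zeta r<3r/8-\zeta r$.

Let $Z=D_Q$ if $X$ is in the light ball and that ball is empty, and $Z=0$ otherwise. Then $|\psi(X)-\psi(X')-Z|$ is at most $2\zeta r$ in regular outcomes, and at most $R+r$ always. By the Cauchy–Schwarz inequality,
$$E\big[(\psi(X)-\psi(X'))\mathbf 1_Q(X)\big]\ge\frac{D_Q}{n}\Big(1-\frac1n\Big)^n-\frac{2\Lambda r}{n}\Big(2\zeta+C_d\sqrt{2\zeta+e^{2-\Lambda}}\Big).$$

Choose $\Lambda$ large and then $\zeta$ small, so that the subtracted term is at most $r/(160n)$. Since $(1-1/n)^n\ge1/4$, the first term averages at least $r/(80n)$ over the cells. There are at least $n\mu(\Omega)/(2\Lambda)$ cells, so $\tau=1/(640\Lambda)$ works. □

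We turn this displacement into excess risk. Put $\bar\psi=\int\psi\,d\mu$ and, for a slope $\kappa>0$, define
$$f=g+\kappa(\psi-\bar\psi),\qquad a_1=\frac{1-f}{c}+f,\qquad a_2=\dots=a_c=\frac{1-f}{c}.\tag{5}$$
These are class probabilities provided $|f-g|\le\min(1-g_0,1/c)$ on $\mathbf X$. Suppose that for some $\ell\ge r$:

1. $0\le\psi\le\ell$ on $\Omega$, and $\psi=0$ $\mu$-almost everywhere outside $\Omega$;
2. $E[\psi(X)-\psi(X')]\ge\tau r\mu(\Omega)$;
3. $\kappa\ell^2\le\tau gr/4$.

Then $|f-g|\le\kappa\ell\le g/4$ almost everywhere, so class 1 is the Bayes class. Since $\int f\,d\mu=g$, the problem has exactly the prescribed value of $g$. The other classes are equiprobable, so (H\*) holds with equality.

We have $a(x)\cdot a(y)=\frac1c+\frac{c-1}cf(x)f(y)$. Also $E|\psi(X)-\bar\psi|\le2\ell\mu(\Omega)$, and $|\psi(X')-\bar\psi|\le\ell$ almost surely. Therefore
$$
\begin{aligned}
EP_S-P_{\rm CH}
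&=\frac{c-1}{c}\Big(g\kappa\,E[\psi(X)-\psi(X')]-\kappa^2E\big[(\psi(X)-\bar\psi)(\psi(X')-\bar\psi)\big]\Big)\\
&\ge\tfrac12\kappa\,\mu(\Omega)\,(\tau gr-2\kappa\ell^2)\\
&\ge\tfrac14\tau\,\kappa\,g\,r\,\mu(\Omega).
\end{aligned}\tag{6}
$$

### 3.3. Two extremal examples

In both examples $n$ is large, $\delta\log n\le g\le g_0$, and $\eta>0$ is a small constant independent of $n$ and $g$.

**Example 1: shallow waves over the whole cube.** Take $\Omega=\mathbf X$ and $1/r=\lfloor(n/\Lambda)^{1/d}\rfloor$, so that $r\asymp h$. Give each cell mass $r^d$, which lies in $[\Lambda/n,2\Lambda/n]$. The density of the resulting unbalanced measure lies between two positive constants depending only on $d$. For $L\ge L_0(d)$, this measure belongs to $\mathcal M_+$ and to every $\mathcal M_q$.

If $\alpha\le1$, let $\ell=r$. If $\alpha>1$, let $\ell$ be the smallest multiple of $r$ that is at least $(gr)^{1/(\alpha+1)}$. In the second case $g\ge r$, so $\ell\asymp(gr)^{1/(\alpha+1)}$. In both cases $\ell\le1$ and $\ell^{\alpha+1}\le Cgr$. Put
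$$\psi(x)=\frac\ell\pi\Big(1+\cos\frac{\pi x_1}{\ell}\Big),\qquad\kappa=\eta\,\ell^{\alpha-1}.$$
For small $\eta$, (5) defines $(\alpha,K)$-smooth class probabilities, and conditions 1 and 3 hold.

In each cell, let the light ball be the one whose center has the larger value of $\psi$. For a cell with center $z$,
$$D_Q=\frac{2\ell}{\pi}\sin\frac{\pi r}{8\ell}\,\Big|\sin\frac{\pi z_1}{\ell}\Big|\ge\frac r{2\pi}\Big|\sin\frac{\pi z_1}{\ell}\Big|.$$
Over a half-period of $J=\ell/r$ cells, the last factor has average $1/(J\sin(\pi/(2J)))\ge2/\pi$. At least half of the cells lie in complete half-periods. The average of $D_Q$ is thus at least $r/(2\pi^2)\ge r/20$, and Lemma 9 gives condition 2. By (6),
$$EP_S-P_{\rm CH}\ge C^{-1}gr\,\ell^{\alpha-1}\asymp(g\delta)^{\theta_+}.\tag{7}$$

**Example 2: a thin slab on a fixed slope.** Let $\alpha>1$, and put
$$w_0=(gh)^{1/(2-\beta/d)},\qquad r_0=(4\Lambda)^{1/d}\,h\,w_0^{\beta/d},\qquad 1/r=\lfloor1/r_0\rfloor .$$
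Then $r_0\le r\le2r_0$ and $w_0^2\asymp gr$. Since $g/r\ge C^{-1}\log n$, we have $w_0\ge r$. We may therefore choose a multiple $w$ of $r$ in $[w_0,2w_0]$. For large $n$, $w\le1/8$.

Make $\mu$ unbalanced on $\Omega=[0,w]\times[0,1]^{d-1}$, with mass $\Lambda/n$ per cell and each light ball on the side of larger $x_1$. Then
$$\mu(\Omega)=\frac{\Lambda w}{nr^d}\asymp w_0^{1-\beta},\qquad\mu(\Omega)\le\tfrac12.$$
Spread the remaining mass uniformly on $\{x_1\ge1/2\}$. On $\Omega$ the density is at most $C_dw_0^{-\beta}$. Hence $\|p\|_q\le2C_d+2$, and $\mu\in\mathcal M_q$ for $L\ge L_0(d)$.

Let $\psi$ be a fixed, infinitely differentiable, $1$-Lipschitz function of $x_1$ that equals $x_1$ on $[0,1/8]$ and vanishes on $[1/2,1]$. Take $\ell=w$ and $\kappa=\eta$. For small $\eta$, (5) defines $(\alpha,K)$-smooth class probabilities, and conditions 1 and 3 hold.

Every cell has $D_Q=r/4$, so Lemma 9 applies. For a query outside $\Omega$, the difference $\psi(X)-\psi(X')$ is zero unless $R>1/4$. This has probability at most $e^{-n/C}$, which is negligible compared with $r\mu(\Omega)$. Condition 2 follows, and (6) gives
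$$EP_S-P_{\rm CH}\ge C^{-1}gr\,\mu(\Omega)\asymp w_0^{3-\beta}=(gh)^{\frac{3-\beta}{2-\beta/d}}.\tag{8}$$

**Proof of Theorem 3.** Lemma 2 and Propositions 7 and 8 give the upper bounds. Inequality (7) gives the lower bound for $\mathcal M_+$, and for $\mathcal M_q$ when $\theta_q=\theta_+$. If $\theta_q<\theta_+$, then $\alpha>1$ and (8) gives the lower bound. □

The same construction explains why a convergence rate could not yield Theorem 3. Take the grid of Example 1 with $\psi=x_1$, a fixed $g$ and a small fixed $\kappa$. The limiting risk is $P_\infty=1-\int|a|^2d\mu$, and
$$EP_S-P_\infty=\frac{c-1}{c}E\big[f(X)(f(X)-f(X'))\big]\ge\frac{c-1}{c}\big(\tau g\kappa r-\kappa^2ER\big)\ge C^{-1}h.$$
Here $C$ may depend on the fixed $g$ and $\kappa$. So the distance to the limit can have order $n^{-1/d}$ even for affine class probabilities and densities bounded above and below.

## 4. Conclusion

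In the setting of Theorem 3, the penalty of Nock and Sebban has the optimal power for $\alpha\le1$. For $\alpha>1$ it can be raised to a larger power, which we have determined. Their covariance hypothesis does not affect this power: the upper bounds do not use it, and the extremal examples satisfy it.

This matters when the NN risk is used to bound $P_*$. The derivative of $P_{\rm CH}$ with respect to $P_*$ is $2g$. A penalty $g\delta$ therefore shifts the inferred bound by order $\delta$, however hard the problem is. A penalty $(g\delta)^\theta$ with $\theta>1$ shifts it by order $g^{\theta-1}\delta^\theta$, which does decrease on hard problems.

Our results concern worst-case orders, and the extremal problems depend on $n$. We have not determined the best constants, the behavior for $g<\delta\log n$ or $g\to1$, or whether the term $1/n$ is needed in dimension two.
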